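# Flexible conjugate gradients with unaligned errors: the exact convergence curve and the cost of truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the flexible conjugate gradient (FCG) method converges when the preconditioning errors have a fixed relative size $\varepsilon$, have a fixed spectral distribution, and are *unaligned*, that is, orthogonal to the invariant subspace generated by the preceding data. Independent, well-spread random errors behave in this way as the dimension grows at a fixed iteration number. For every $\varepsilon>0$, the untruncated method then has, at each step, exactly the error of unperturbed CG for a modified spectral measure, given by an explicit change of variable. When the modified spectrum is an interval plus finitely many points, this yields the exact asymptotic convergence factor. Under the same errors, standard CG converges at best algebraically. FCG(1) needs a number of iterations proportional to the condition number $\kappa$, provided that the mean eigenvalue seen by the errors is comparable with the largest one and the initial error reaches the bottom of the spectrum. A parameter-free truncation that keeps three aggregated vectors restores the order $\sqrt\kappa$.

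**Key words.** conjugate gradients, variable preconditioning, truncation, continued fractions

**AMS subject classifications.** 65F10, 65F08, 30B70

## 1. Introduction.

Consider a symmetric positive definite system $A\mathbf u=\mathbf b$ and a symmetric positive definite preconditioner $B$ that is applied only approximately. For the residual $\mathbf r_k$, the preconditioning step returns

$$\mathbf w_k=B^{-1}\mathbf r_k+\mathbf t_k,\qquad \|\mathbf t_k\|_B\le\varepsilon\,\|B^{-1}\mathbf r_k\|_B .\tag{1.1}$$

The flexible conjugate gradient method [2, 15] compensates for the errors $\mathbf t_k$ by orthogonalizing each search direction against some of the earlier ones. Its user must choose both $\varepsilon$ and the number of directions to keep, and so needs to know how convergence depends on these choices.

The available theory mainly concerns the worst case. Golub and Ye [5] and Notay [15] bound the error reduction over one or two steps, which gives iteration counts proportional to $\kappa=\kappa(B^{-1}A)$. Their global results require small errors. The sharp one-step bound is that of steepest descent with $\kappa$ replaced by $\kappa\frac{1+\varepsilon}{1-\varepsilon}$ [4]. Knyazev and Lashuk [11] show that, if only the condition number at each step is controlled, no amount of orthogonalization improves on steepest descent. A sharp worst-case bound for flexible GMRES is given in [7].

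Notay [15] asked instead for the rate that is really observed. He argued that errors in a large space are unlikely to line up. Using random errors, he tested the heuristic that the substitution $\kappa\to\kappa\frac{1+\varepsilon}{1-\varepsilon}$ can be made in the usual CG bounds. For spectra without isolated eigenvalues, he recommended FCG(1), which keeps a single direction.

In the present paper we make the absence of alignment precise and solve the resulting problem. Section 2 defines unaligned errors of size $\varepsilon$ and spectral distribution $\nu$, and shows that they are the high-dimensional limit of the random errors used in [15]. Section 3 constructs a fixed preconditioner that reproduces the untruncated method FCG($\infty$). The main result is in section 4: with unaligned errors, the entire convergence curve of FCG($\infty$) is that of exact CG after the substitution

$$y(x)=\frac{x}{1+\varepsilon^2\displaystyle\int\frac{\lambda\,d\nu(\lambda)}{\lambda-x}}\tag{1.2}$$

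in the Cauchy transform of the spectral measure of $\mathbf r_0$. No smallness of $\varepsilon$ is needed.

Section 5 treats short recurrences under the same errors. Standard CG does not converge linearly. If the mean of $\nu$ is comparable with the largest eigenvalue, FCG(1) damps the low end of the spectrum no faster than a stationary method, even when no eigenvalue is isolated. A different truncation avoids both failures. Section 6 compares the formula with the experiments of [15], and section 7 concludes.

Several earlier ideas are related. The link between CG and continued fractions goes back to [8], and Greenbaum [6] interpreted slightly perturbed CG as exact CG for a smeared spectrum. Deterministic limits of CG for random *matrices* are studied in [16], and fixed and refreshed random sketches are compared in [13]. In stochastic optimization, the heavy ball method with constant parameters can fail to accelerate [10], whereas a tuned Nesterov method does accelerate under unbiased relative noise [18]. The difficulty in our setting is that all coefficients depend nonlinearly on the earlier errors.

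We assume exact arithmetic throughout. We do not claim that the errors of inner iterations are always unaligned.

**Notation.** After a change of variables we take $B=I$. Thus $A$ stands for $B^{-1/2}AB^{-1/2}$, and $\|\cdot\|$ is the original $B$-norm for iterates and the $B^{-1}$-norm for residuals. The extreme points of the spectrum are $\lambda_{\min}>0$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. We set

$$\mathbf e_k=\mathbf u-\mathbf u_k,\qquad E_k=\|\mathbf e_k\|_A^2,\qquad \Delta_k=E_k-E_{k+1},\qquad \rho_k=\|\mathbf r_k\|^2 .$$

The spectral measure $\sigma$ of $\mathbf r_0\ne0$ is defined by $(\mathbf r_0,\varphi(A)\mathbf r_0)=\int\varphi\,d\sigma$. To include limits of growing dimension, we allow $A$ to be a bounded operator on a real Hilbert space.

## 2. Algorithms and error model.

ALGORITHM 2.1 (FCG). Set $\mathbf r_0=\mathbf b-A\mathbf u_0$ and, for $k=0,1,\dots$,

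$$\begin{aligned}
\mathbf w_k&=\mathbf r_k+\mathbf t_k,\qquad
\mathbf d_k=\mathbf w_k-\sum_{j=k-m_k}^{k-1}\frac{(\mathbf w_k,A\mathbf d_j)}{(\mathbf d_j,A\mathbf d_j)}\,\mathbf d_j,\\
\alpha_k&=\frac{(\mathbf d_k,\mathbf r_k)}{(\mathbf d_k,A\mathbf d_k)},\qquad
\mathbf u_{k+1}=\mathbf u_k+\alpha_k\mathbf d_k,\qquad
\mathbf r_{k+1}=\mathbf r_k-\alpha_kA\mathbf d_k .
\end{aligned}$$

FCG($\infty$) takes $m_k=k$, and FCG(1) takes $m_k=\min(k,1)$. *Standard CG* uses instead

$$\mathbf d_k=\mathbf w_k+\frac{(\mathbf w_k,\mathbf r_k)}{(\mathbf w_{k-1},\mathbf r_{k-1})}\,\mathbf d_{k-1}.$$

In all three methods, $\mathbf r_k$ is orthogonal to the earlier directions that enter $\mathbf d_k$. Hence $(\mathbf d_k,\mathbf r_k)=(\mathbf w_k,\mathbf r_k)$, and $\alpha_k$ is also the textbook step length. For FCG($\infty$), the iterate $\mathbf u_k$ minimizes the $A$-norm of the error over $\mathbf u_0+V_k$, where

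$$V_k=\operatorname{span}\{\mathbf w_0,\dots,\mathbf w_{k-1}\},\qquad \mathbf r_k\perp V_k.\tag{2.1}$$

DEFINITION 2.1. *Let $\varepsilon>0$ and let $\nu$ be a probability measure. The errors are* unaligned, *with size $\varepsilon$ and profile $\nu$, if $\mathbf t_k=\varepsilon\|\mathbf r_k\|\,\mathbf f_k$ and, for all $j,k$ and all continuous $\varphi$,*

$$(\mathbf f_j,\varphi(A)\mathbf f_k)=\delta_{jk}\int\varphi\,d\nu,\qquad (\mathbf f_k,\varphi(A)\mathbf r_0)=0 .\tag{2.2}$$

*We write $\mu=\int\lambda\,d\nu$ and $a=\varepsilon^2\mu$.*

Every pair $(\sigma,\nu)$ with compact supports in $(0,\infty)$ occurs. Let $A$ be multiplication by $\lambda$ on $L^2(\sigma)\oplus L^2(\nu)\oplus L^2(\nu)\oplus\cdots$, and let $\mathbf r_0,\mathbf f_0,\mathbf f_1,\dots$ be the constant function 1 in the successive summands. The profile need not be the eigenvalue distribution, so anisotropic errors are included.

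Let $\mathcal H_k$ be the closed span of the vectors $\varphi(A)\mathbf r_0$ and $\varphi(A)\mathbf f_j$, $j<k$. It contains $\mathbf e_k$, $\mathbf r_k$, $V_k$ and $\mathbf d_k-\mathbf t_k$, and it is orthogonal to every $\varphi(A)\mathbf t_k$. Therefore, for all three methods,

$$(\mathbf w_k,\mathbf r_k)=\rho_k,\qquad\|\mathbf w_k\|^2=(1+\varepsilon^2)\rho_k,\qquad(\mathbf t_k,A\mathbf t_k)=a\rho_k,\qquad \Delta_k=\alpha_k\rho_k,\tag{2.3}$$

$$(\mathbf d_k,A\mathbf d_k)\ge a\rho_k,\qquad \rho_{k+1}\ge\alpha_k^2\|A\mathbf t_k\|^2\ge\alpha_k^2\varepsilon^2\mu^2\rho_k .\tag{2.4}$$

In particular, the iterations neither break down nor terminate.

PROPOSITION 2.2. *Consider problems of dimension $n\to\infty$ with spectra in a fixed compact subset of $(0,\infty)$. Let $\mathbf t_k=\varepsilon\|\mathbf r_k\|\mathbf f_k$, where the $\mathbf f_k$ are random unit vectors, independent of each other and of $\mathbf r_0$, with $\|\mathbb E\,\mathbf f_k\mathbf f_k^T\|\to0$. Assume that the spectral measures of $\mathbf r_0$ and of each $\mathbf f_k$ converge weakly, in probability, to $\sigma\neq0$ and $\nu$. Then, for each fixed $k$ and each of the three methods, $E_k$ and $\rho_k$ converge in probability to their values for unaligned errors with data $(\sigma,\nu,\varepsilon)$.*

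*Proof.* If $\mathbf v$ is a unit vector independent of $\mathbf f_k$, then

$$\mathbb E(\mathbf f_k,A^m\mathbf v)^2\le\|\mathbb E\,\mathbf f_k\mathbf f_k^T\|\,\|A^m\|^2\to0 .$$

Hence all moments $(\mathbf v,A^m\mathbf v')$, with $\mathbf v,\mathbf v'\in\{\mathbf r_0,\mathbf f_0,\mathbf f_1,\dots\}$ and $m\ge-1$, converge in probability to their unaligned values. The numbers $E_k$ and $\rho_k$ are obtained from finitely many of these moments by arithmetic operations and square roots. By (2.3) and (2.4), no denominator vanishes at the limit. ∎

Perturbation (a) of [15, section 5.1] normalizes a vector with independent entries uniform in $[-1,1]$, and $A$ is diagonal there. Then $\mathbb E\,\mathbf f_k\mathbf f_k^T=I/n$, and by the law of large numbers $\nu$ is the limiting eigenvalue distribution.

## 3. Equivalent fixed preconditioner.

We first need a symmetric counterpart of the equivalent operator of [15, Theorem 4.1]. That theorem involves the products $(\mathbf t_j,\mathbf r_k)$ with $k>j$. These do not vanish even for unaligned errors, since then $(\mathbf t_j,\mathbf r_{j+1})=-a\Delta_j$. The next result uses only the products of an error with the current and *earlier* residuals.

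THEOREM 3.1. *Let FCG($\infty$) perform $\ell\le\infty$ steps with arbitrary errors and with $\mathbf r_k\ne0$ for $k<\ell$. Let $U$ and $T$ have columns $\mathbf r_k/\|\mathbf r_k\|$ and $\mathbf t_k/\|\mathbf r_k\|$, $k<\ell$. Let $N$ be the upper triangular part of $U^TT$, diagonal included. If $\|T\|\le\tau$ and $\|N+N^T\|\le\eta<1$, there is a symmetric $\widehat B$ with*

$$\Big(\sqrt{1-\eta+\tau^2}-\tau\Big)^2I\ \le\ \widehat B\ \le\ \Big(\sqrt{1+\eta+\tau^2}+\tau\Big)^2I\tag{3.1}$$

*such that these $\ell$ steps produce the iterates of CG with the fixed preconditioner $\widehat B$. Moreover, $(\mathbf r_k,\widehat B^{-1}\mathbf r_k)=\rho_k$ for $k<\ell$.*

*Proof.* Let $W=U+T$. For $j<k$, (2.1) gives $(\mathbf w_j,\mathbf w_k)=(\mathbf r_j,\mathbf t_k)+(\mathbf t_j,\mathbf t_k)$. Hence

$$W^TW=I+T^TT+N+N^T .$$

Let $V$ be the closed span of the $\mathbf w_k$. For a pair $\xi=(c,\mathbf z)$, with $c$ a coefficient vector and $\mathbf z\in V^\perp$, set

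$$L\xi=Wc+\mathbf z,\qquad M\xi=Uc+\mathbf z=L\xi-Tc .$$

If $\|\xi\|=1$, then

$$1-\eta+\|Tc\|^2\le\|L\xi\|^2\le1+\eta+\|Tc\|^2 .$$

Thus $L$ is an isomorphism onto the whole space. Since $\|Tc\|\le\tau(1-\eta+\tau^2)^{-1/2}\|L\xi\|$, a Neumann series shows that $M$ is one too. The triangle inequality bounds $\|M\xi\|^2$ by the two constants in (3.1). So (3.1) holds for

$$\widehat B=MM^T=UU^T+\Pi,$$

where $\Pi$ is the orthogonal projector onto $V^\perp$. Also, $(\mathbf r_k,\widehat B^{-1}\mathbf r_k)=\|M^{-1}\mathbf r_k\|^2=\rho_k$.

By (2.1), $\widehat B\mathbf w_k=\sum_{j\le k}\rho_j^{-1}(\mathbf r_j,\mathbf w_k)\,\mathbf r_j$, and the last coefficient is $1+N_{kk}>0$. Therefore $V_{k+1}=\operatorname{span}\{\widehat B^{-1}\mathbf r_0,\dots,\widehat B^{-1}\mathbf r_k\}$. By induction, FCG($\infty$) and CG with preconditioner $\widehat B$ minimize the same error over the same spaces. ∎

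For unaligned errors, $T^TT=\varepsilon^2I$ and $N=0$. A single $\widehat B$ then serves for all steps, and

$$\omega^{-2}I\le\widehat B\le\omega^2I,\qquad \omega=\varepsilon+\sqrt{1+\varepsilon^2}.\tag{3.2}$$

The Chebyshev bound thus holds with $\kappa$ replaced by $\omega^4\kappa$.

In finite dimension, (3.1) and the min-max theorem bound the relative change of every eigenvalue, so the estimates for isolated eigenvalues [1] carry over as well. To see when the theorem applies to random errors, suppose that $\|\mathbf t_k\|\le\varepsilon\|\mathbf r_k\|$ with $\varepsilon<1$, and that the conditional mean of $\mathbf t_k\mathbf t_k^T$, given the past, is at most $\chi^2\varepsilon^2\rho_kI$. The expected squared Frobenius norms of $N+N^T$ and of the off-diagonal part of $T^TT$ are then at most $4\ell^2\chi^2\varepsilon^2$ and $\ell^2\chi^2\varepsilon^4$. By Markov's inequality, with probability at least $1-2h^{-2}$ one may take

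$$\eta=2h\ell\chi\varepsilon,\qquad\tau^2=\varepsilon^2(1+h\ell\chi).$$

For isotropic errors $\chi=n^{-1/2}$, so the constants of (3.2) are approached over any $\ell=o(\sqrt n)$ steps.

## 4. Exact convergence curve.

The operator $\widehat B$ is defined from the run itself. Nevertheless, the spectral measure that governs the run can be computed in advance.

THEOREM 4.1. *Let the errors be unaligned, with size $\varepsilon$ and profile $\nu$, and let $y$ be given by (1.2). There is a unique positive measure $\widehat\sigma$ with compact support in $(0,\infty)$ such that*

$$\int\frac{d\widehat\sigma(\lambda)}{\lambda-y(x)}=\int\frac{d\sigma(\lambda)}{\lambda-x}\qquad\text{for all }x<0.\tag{4.1}$$

*Its support lies in $[\omega^{-2}\lambda_{\min},\,\omega^2\lambda_{\max}]$. For every $k$, the error of FCG($\infty$) is*

$$E_k=\min_{\substack{\deg P\le k\\P(0)=1}}\int\frac{P(\lambda)^2}{\lambda}\,d\widehat\sigma(\lambda).\tag{4.2}$$

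*Proof.* Fix $x<0$, so that $y=y(x)<0$. We expand the right-hand side of (4.1) into a continued fraction in $y$.

Consider the inner product $\langle\mathbf v,\mathbf v'\rangle=(\mathbf v,A(A-x)^{-1}\mathbf v')$. Let $\mathbf h_k$ be the component of $\mathbf e_0$ that is $\langle\cdot,\cdot\rangle$-orthogonal to $V_k$. It is also the corresponding component of $\mathbf e_k$. Set

$$g_k=E_k+x\langle\mathbf h_k,\mathbf h_k\rangle .$$

Since $0\le\langle\mathbf h_k,\mathbf h_k\rangle\le\langle\mathbf e_k,\mathbf e_k\rangle$ and $\mathbf h_0=\mathbf e_0$,

$$0<(\mathbf r_k,(A-x)^{-1}\mathbf r_k)\le g_k\le E_k,\qquad g_0=\int\frac{d\sigma(\lambda)}{\lambda-x}.\tag{4.3}$$

Let $\mathbf n_k=\mathbf w_k-x\mathbf e_k=(A-x)\mathbf e_k+\mathbf t_k$. By (2.2), $\langle\mathbf v,\mathbf n_k\rangle=(\mathbf v,\mathbf r_k)$ for all $\mathbf v\in\mathcal H_k$. With (2.1), this shows that $\mathbf n_k$ is $\langle\cdot,\cdot\rangle$-orthogonal to $V_k$ and that $\langle\mathbf h_k,\mathbf n_k\rangle=E_k$. Furthermore,

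$$\langle\mathbf n_k,\mathbf n_k\rangle=\rho_k-xE_k+\varepsilon^2\rho_k\int\frac{\lambda\,d\nu}{\lambda-x}=x\Big(\frac{\rho_k}{y}-E_k\Big).$$

The component of $\mathbf w_k$ that is $\langle\cdot,\cdot\rangle$-orthogonal to $V_k$ is therefore $\mathbf q=\mathbf n_k+x\mathbf h_k$. It is nonzero, because $(\mathbf w_k,\mathbf r_k)>0$, and it satisfies

$$\langle\mathbf q,\mathbf h_k\rangle=g_k,\qquad\langle\mathbf q,\mathbf q\rangle=x\Big(\frac{\rho_k}{y}+g_k\Big).$$

One Gram–Schmidt step gives $\langle\mathbf h_{k+1},\mathbf h_{k+1}\rangle=\langle\mathbf h_k,\mathbf h_k\rangle-g_k^2/\langle\mathbf q,\mathbf q\rangle$. Multiplying by $x$ and adding $E_k$, we get

$$g_{k+1}+\Delta_k=g_k-\frac{g_k^2}{\rho_k/y+g_k}.$$

Equivalently,

$$g_k=\cfrac{1}{-\cfrac{y}{\rho_k}+\cfrac{1}{\Delta_k+g_{k+1}}}\,.\tag{4.4}$$

Now take $\widehat B$ from Theorem 3.1 with $\ell=\infty$. Let $\widehat\sigma$ be the spectral measure of $\widehat B^{-1/2}\mathbf r_0$ with respect to $\widehat B^{-1/2}A\widehat B^{-1/2}$. By (3.2), its support lies in the stated interval. Exact CG for this pair has the same $E_k$ and $\rho_k$ as our run. This gives (4.2) and $E_k\to0$.

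The derivation of (4.3) and (4.4) also applies to that exact run, for which the map (1.2) is the identity. Applied at the point $y$, it gives numbers $\widehat g_k\in(0,E_k]$ that satisfy the same recursion (4.4), with $\widehat g_0=\int(\lambda-y)^{-1}d\widehat\sigma$.

The right-hand side of (4.4) has derivative in $(0,1)$ with respect to $g_{k+1}\ge0$. Hence

$$|g_0-\widehat g_0|\le|g_k-\widehat g_k|\le E_k\to0,$$

which proves (4.1). Finally, $y$ maps $(-\infty,0)$ onto itself, and the Cauchy transform on this half-line determines the measure. ∎

Note that

$$\frac1{y(x)}=(1+\varepsilon^2)\left(\frac1x+\frac{\varepsilon^2}{1+\varepsilon^2}\int\frac{d\nu(\lambda)}{\lambda-x}\right).\tag{4.5}$$

Up to the sign of $x$, the expression in parentheses is the function that describes the spectrum of large sample covariance matrices [17], with aspect ratio $\varepsilon^2/(1+\varepsilon^2)$. Tools from that theory locate the support of $\widehat\sigma$.

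We use the following result of Biane [3]. Let $\pi$ be a nonzero finite positive measure on $\mathbb R$, and set

$$v(s)=\inf\Big\{v\ge0:\int\frac{d\pi(\xi)}{(s-\xi)^2+v^2}\le1\Big\},\qquad\Omega=\{s+iv:\ v>v(s)\}.$$

Then $v(\cdot)$ is continuous. The map $z\mapsto z+\int(z-\xi)^{-1}d\pi(\xi)$ is conformal from $\Omega$ onto the upper half-plane and extends to a homeomorphism of the closures.

COROLLARY 4.2. *Under the assumptions of Theorem 4.1, suppose that*

$$\Big\{x>0:\ \varepsilon^2\int\frac{x^2\,d\nu(\lambda)}{(\lambda-x)^2}>1+\varepsilon^2\Big\}\tag{4.6}$$

*is a single interval $(x_-,x_+)$. Suppose also that $\sigma$ is supported in $[x_-,x_+]$, apart from finitely many points. Then FCG($\infty$) satisfies*

$$\lim_{k\to\infty}\|\mathbf e_k\|_A^{1/k}=\frac{\sqrt{\widehat\kappa}-1}{\sqrt{\widehat\kappa}+1},\qquad\widehat\kappa=\frac{y(x_+)}{y(x_-)} .\tag{4.7}$$

*Proof.* For a measure $m$ on $(0,\infty)$, let $m^*$ be the image of $\lambda^{-2}dm$ under $\lambda\mapsto1/\lambda$, and let $C_m(z)=\int(z-\xi)^{-1}dm^*(\xi)$. With $z=1/x$,

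$$\int\frac{dm}{\lambda-x}=\int\frac{dm}{\lambda}+C_m(z).$$

By (4.5), the function $Y(z)=1/y(1/z)$ is therefore

$$Y(z)=(1+\varepsilon^2)z+\varepsilon^2C_\nu(z)+\varepsilon^2\!\int\frac{d\nu}{\lambda}.$$

Up to an increasing affine map, this is Biane's function for $\pi=\frac{\varepsilon^2}{1+\varepsilon^2}\nu^*$. For this measure $v(s)=0$ when $s\le0$. By (4.6), $v(s)>0$ exactly on $J=(1/x_+,1/x_-)$.

Since $\int\lambda^{-1}d\widehat\sigma=E_0=\int\lambda^{-1}d\sigma$, relation (4.1) reads $C_{\widehat\sigma}(Y(z))=C_\sigma(z)$ for $z<0$. By analytic continuation it holds in $\Omega$. Thus $C_{\widehat\sigma}=C_\sigma\circ Y^{-1}$ in the upper half-plane.

If the real number $t$ lies strictly between $Y(1/x_+)$ and $Y(1/x_-)$, then $Y^{-1}(t)$ is not real. So $C_{\widehat\sigma}$ has continuous boundary values there, with negative imaginary part. If $t$ lies outside the closed interval, then $Y^{-1}(t)$ is real and outside $\overline J$. Except at finitely many such $t$, the boundary values are continuous and real. By Stieltjes inversion, $\widehat\sigma$ has a positive continuous density on $(y(x_-),y(x_+))$, and the rest of it consists of finitely many atoms.

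In (4.2), take a Chebyshev polynomial for this interval, multiplied by a fixed polynomial that vanishes at the atoms. This gives the upper bound in (4.7).

For the lower bound, let $K$ be a compact subinterval of the open interval. The density is bounded below on $K$, and $\max_KP^2\le(k+1)^2|K|^{-1}\int_KP^2$ when $\deg P\le k$. Hence $E_k$ is at least a constant times $(k+1)^{-2}$ times the squared Chebyshev minimum on $K$. Take $2k$th roots and let $K$ exhaust the interval. ∎

The set (4.6) is an interval whenever $\nu$ is supported on an interval and has a density bounded below there. Indeed, the integral is infinite on the support and monotone on each side of it.

For the uniform profile on $[\lambda_-,\lambda_+]$, the numbers $x_\pm$ are the roots of

$$\frac{x^2}{1+\varepsilon^2}-(\lambda_-+\lambda_+)\,x+\lambda_-\lambda_+=0,\tag{4.8}$$

and

$$\frac1{y(x)}=\frac{1+\varepsilon^2}{x}+\frac{\varepsilon^2}{\lambda_+-\lambda_-}\ln\frac{\lambda_+-x}{\lambda_--x}.\tag{4.9}$$

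Expanding as $\varepsilon\to0$,

$$\widehat\kappa=\frac{\lambda_+}{\lambda_-}\Big(1+\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\,\varepsilon^2\ln\frac1{\varepsilon^2}+O(\varepsilon^2)\Big).$$

There is no term of first order in $\varepsilon$, so the factor $\frac{1+\varepsilon}{1-\varepsilon}$ overstates the effect of small errors here.

At the other extreme, for $A=B$ one finds $y(x_\pm)=\omega^{\pm2}$, and so $\widehat\kappa=\omega^4=1+4\varepsilon+O(\varepsilon^2)$. The constants in (3.2) are thus attained, and the heuristic factor is then too small. No function of $\kappa$ and $\varepsilon$ alone can give the rate, which depends on the profile.

## 5. Effects of truncation.

Throughout this section the errors are unaligned. Standard CG and FCG(1) both have the form $\mathbf d_k=\mathbf w_k+\beta_k\mathbf d_{k-1}$. Set $\mathbf p_k=\mathbf d_k/\rho_k$, $\mathbf p_{-1}=0$ and $\theta_k=\beta_k\rho_{k-1}/\rho_k$. Then

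$$\mathbf p_k=\theta_k\mathbf p_{k-1}+\frac{\mathbf w_k}{\rho_k},\qquad\mathbf u_{k+1}=\mathbf u_k+\Delta_k\mathbf p_k,\qquad(\mathbf p_k,A\mathbf p_k)=\frac1{\Delta_k}.\tag{5.1}$$

Since $\mathbf w_k\perp\mathbf p_{k-1}$ and $\mathbf r_k-\mathbf r_{k+1}=\Delta_kA\mathbf p_k$,

$$\|\mathbf p_k\|^2=\theta_k^2\|\mathbf p_{k-1}\|^2+\frac{1+\varepsilon^2}{\rho_k},\qquad\|\mathbf r_k-\mathbf r_{k+1}\|^2\le\lambda_{\max}\Delta_k .\tag{5.2}$$

### 5.1. Standard CG.

Here $\theta_k=1$, so old errors are never forgotten.

THEOREM 5.1. *With unaligned errors, standard CG satisfies, for all $k$,*

$$\|\mathbf r_k\|\ge(k+1)^{-\gamma}\,\|\mathbf r_0\|,\qquad\gamma=\frac{1+\varepsilon^2}{\varepsilon^2}\,\frac{\lambda_{\max}}{\mu}.$$

*Proof.* We have $\mathbf r_k=\rho_k(\mathbf p_k-\mathbf p_{k-1})-\mathbf t_k$ and $(\mathbf t_k,A\mathbf p_k)=a$. Hence

$$(\mathbf r_{k+1},\mathbf r_k)=\rho_k-\Delta_k(\mathbf r_k,A\mathbf p_k)=\Delta_k\big(\rho_k(\mathbf p_{k-1},A\mathbf p_k)+a\big).$$

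For $k\ge1$,

$$\rho_k(\mathbf p_k,A\mathbf p_{k-1})=\frac{\rho_k+(\mathbf w_k,\mathbf r_{k-1}-\mathbf r_k)}{\Delta_{k-1}}=\frac{(\mathbf r_k,\mathbf r_{k-1})}{\Delta_{k-1}}.$$

By induction,

$$(\mathbf r_{k+1},\mathbf r_k)=(k+1)\,a\,\Delta_k .$$

Denote this number by $X$, and let $q=\lambda_{\max}/((k+1)a)$, so that $qX=\lambda_{\max}\Delta_k$. By (5.2),

$$X\le\rho_{k+1}+\sqrt{\rho_{k+1}\,qX}\le\Big(1+\frac q2\Big)\rho_{k+1}+\frac X2 .$$

As $1/\Delta_k\le\lambda_{\max}\|\mathbf p_k\|^2$, this gives $1/\rho_{k+1}\le(2q+q^2)\|\mathbf p_k\|^2$. Inserting this in (5.2) and using $\gamma\ge1$,

$$\|\mathbf p_{k+1}\|\le\Big(1+\frac\gamma{k+1}\Big)\|\mathbf p_k\|\le\Big(\frac{k+2}{k+1}\Big)^{\gamma}\|\mathbf p_k\| .$$

The result follows because $\|\mathbf p_k\|^2\ge(1+\varepsilon^2)/\rho_k$, with equality for $k=0$. ∎

### 5.2. FCG(1).

This method converges linearly, since each step is at least as good as a line search along $\mathbf w_k$. That line search gives

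$$\Delta_k\ge\frac{\rho_k}{(1+\varepsilon^2)\lambda_{\max}}\ge\frac{E_k}{(1+\varepsilon^2)\kappa}.\tag{5.3}$$

We now show that this order in $\kappa$ is the true one.

THEOREM 5.2. *Let the errors be unaligned, with $\mu\ge\mu_0\lambda_{\max}$ for some $\mu_0>0$. There is a constant $C_*$, depending only on $\varepsilon$ and $\mu_0$, such that FCG(1) satisfies, for all $k$,*

$$E_k\ge\int_{\lambda<\lambda_{\max}/C_*}\Big(1-C_*\frac{\lambda}{\lambda_{\max}}\Big)^{2k}\frac{d\sigma(\lambda)}{\lambda}.\tag{5.4}$$

*In particular, if $\lambda_{\min}\in\operatorname{supp}\sigma$, then $\liminf_k\|\mathbf e_k\|_A^{1/k}\ge1-C_*/\kappa$.*

*Proof.* Scale $A$ so that $\lambda_{\max}=1$. The letters $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and $\mu_0$.

*Step 1: local bounds.* By $A$-orthogonality,

$$(\mathbf d_k,A\mathbf d_k)+\beta_k^2(\mathbf d_{k-1},A\mathbf d_{k-1})=(\mathbf w_k,A\mathbf w_k)\le(1+a)\rho_k .$$

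Together with (2.4) and (5.2), this gives

$$c\le\alpha_k\le C,\qquad c\le\rho_{k+1}/\rho_k\le C,\qquad|\theta_k|\le C.\tag{5.5}$$

*Step 2: products of the $\theta_k$ decay.* The recurrences give polynomial expansions

$$\mathbf r_k=P_k(A)\mathbf r_0+\sum_{j<k}R_{kj}(A)\mathbf f_j,\qquad\mathbf p_k=Q_k(A)\mathbf r_0+\sum_{j\le k}S_{kj}(A)\mathbf f_j .$$

For fixed $\lambda$, regard $R_k=(R_{kj}(\lambda))_j$ and $S_k=(S_{kj}(\lambda))_j$ as vectors in $\ell^2$. With $\delta_k$ the $k$th coordinate vector,

$$R_k=R_{k-1}-\lambda\Delta_{k-1}S_{k-1},\qquad S_k=\theta_kS_{k-1}+\rho_k^{-1}R_k+\varepsilon\rho_k^{-1/2}\delta_k .$$

Let $G_k(\lambda)$ be the area of the parallelogram spanned by $R_k$ and $S_k$. Shears preserve area, and $\delta_k$ is orthogonal to $R_k$ and $S_{k-1}$. Hence, for $k\ge1$,

$$G_k^2=\theta_k^2G_{k-1}^2+\varepsilon^2|R_k|^2/\rho_k\ \ge\ \theta_k^2G_{k-1}^2+c\lambda^2 .$$

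Here we used $R_{k,k-1}=-\lambda\varepsilon\alpha_{k-1}\rho_{k-1}^{1/2}$ and (5.5).

Set $D_k=\int\lambda^{1/2}G_k\,d\nu$. Minkowski's inequality and $\int\lambda^{3/2}d\nu\ge\mu^{3/2}$ give

$$D_k^2\ge\theta_k^2D_{k-1}^2+c .$$

On the other hand, by the Cauchy–Schwarz inequality and (2.2),

$$D_k^2\le\int|R_k|^2d\nu\int\lambda|S_k|^2d\nu\le\rho_k(\mathbf p_k,A\mathbf p_k)=\frac1{\alpha_k}\le C .$$

So there is a constant $\vartheta\in(0,1)$ such that $|\theta_k|D_{k-1}\le\vartheta D_k$, while $c\le D_k\le C$ for $k\ge1$. Telescoping, and bounding $\theta_1$ by (5.5),

$$|\theta_{j+1}\cdots\theta_k|\le C\vartheta^{k-j},\qquad0\le j\le k.\tag{5.6}$$

*Step 3: $X_k=\rho_k\|\mathbf p_k\|^2$ is bounded.* For any $j\le k$, convexity of the squared error gives

$$\sum_{i=j}^k\Delta_i\le2(\mathbf r_j,\mathbf u_{k+1}-\mathbf u_j)\le\sum_{i=j}^k2\|\mathbf r_j\|\,\|\mathbf p_i\|\,\Delta_i .\tag{5.7}$$

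Let $\overline X=(1+\varepsilon^2)/(1-\vartheta)$, so that $X_0<\overline X$. Given $k$, let $j\le k$ be the last index with $X_j<\overline X$. For $j<i\le k$, (5.2) implies $\vartheta\|\mathbf p_i\|^2\le\theta_i^2\|\mathbf p_{i-1}\|^2$. By (5.6),

$$\rho_j\|\mathbf p_i\|^2\le C\vartheta^{i-j},\qquad j\le i\le k.\tag{5.8}$$

Hence the factors $2\|\mathbf r_j\|\|\mathbf p_i\|$ in (5.7) are bounded, and they are at most $\frac12$ once $i\ge j+m$, where $m$ is a constant. If $k\ge j+m$, then (5.7) and (5.5) give

$$\Delta_k\le C\sum_{i=j}^{j+m-1}\Delta_i\le C\rho_j,$$

and so $\rho_k\le C\rho_j$. If $k<j+m$, the same bound follows from (5.5) directly. With (5.8), we get $X_k\le C$.

*Step 4: products of the $\beta_k$ decay.* Now $\Delta_i\|\mathbf p_i\|^2=\alpha_iX_i\le C$. For any $j\le k$, (5.7) and the Cauchy–Schwarz inequality then give $\sum_{i=j}^k\Delta_i\le C(k-j+1)\rho_j$. Hence $\rho_k\le C(k-j+1)\rho_j$, and by (5.6),

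$$|\beta_{j+1}\cdots\beta_k|=|\theta_{j+1}\cdots\theta_k|\,\frac{\rho_k}{\rho_j}\le C(k-j+1)\vartheta^{k-j}.$$

With $\zeta=\sqrt\vartheta$, there is therefore a constant $K$ such that, for all $k$,

$$\alpha_k\sum_{j\le k}|\beta_{j+1}\cdots\beta_k|\,\zeta^{\,j-k}\le K .$$

*Step 5: the residual polynomial.* We have $P_0=1$ and

$$P_{k+1}(\lambda)=P_k(\lambda)-\lambda\alpha_k\sum_{j\le k}\beta_{j+1}\cdots\beta_k\,P_j(\lambda).$$

Let $C_*=K/(1-\zeta)$ and $0<\lambda<1/C_*$, so that $1-K\lambda>\zeta$. Suppose that $P_{j+1}(\lambda)\ge(1-K\lambda)P_j(\lambda)$ for all $j<k$. Then $0<P_j(\lambda)\le\zeta^{\,j-k}P_k(\lambda)$ for $j\le k$, and the recurrence gives the same inequality for $j=k$. Thus $P_k(\lambda)\ge(1-C_*\lambda)^k$.

By (2.2), $E_k\ge\int\lambda^{-1}P_k^2\,d\sigma$, and (5.4) follows. For the last assertion, restrict the integral to shrinking neighborhoods of $\lambda_{\min}$. ∎

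For equispaced eigenvalues and isotropic errors one may take $\mu_0=\frac12$. At any fixed $\varepsilon>0$, the asymptotic rates of FCG($\infty$) and FCG(1) then differ by a factor of order at least $\sqrt\kappa$. The constant $C_*$ given by the proof is very large, so the theorem identifies the order in $\kappa$ but does not predict iteration counts.

### 5.3. A truncation that keeps the acceleration.

The loss in Theorem 5.2 comes from the choice of the vector that is kept. It can be avoided with a fixed amount of storage.

ALGORITHM 5.1. Set $\mathbf s_0=\mathbf v_0=0$ and, for $k=0,1,\dots$:

1. Compute $\mathbf w_k$, and let $Z_k=\operatorname{span}\{\mathbf u_k-\mathbf u_0,\ \mathbf s_k,\ \mathbf v_k\}$.
2. Let $\mathbf u_{k+1}$ minimize the $A$-norm of the error over $\mathbf u_k+Z_k+\operatorname{span}\{\mathbf w_k\}$.
3. Set
$$\mathbf s_{k+1}=\mathbf s_k+\frac{\mathbf w_k}{(\mathbf w_k,\mathbf r_k)},\qquad\mathbf v_{k+1}=\mathbf v_k+(E_0-E_k)\frac{\mathbf w_k}{(\mathbf w_k,\mathbf r_k)} .$$

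The number $E_0-E_k=(\mathbf r_0+\mathbf r_k,\mathbf u_k-\mathbf u_0)$ is computable. If the products of $A$ with the kept vectors are updated along with them, each step needs one preconditioning step and one multiplication by $A$. Neither $\varepsilon$ nor any eigenvalue estimate is used. Without errors, $\mathbf s_k$ is parallel to the previous CG direction, and the method reduces to CG.

Minimizing over the total displacement and a weighted sum of gradients is an idea of Nemirovski; see [14], and [12] for recent work on such methods without a strong convexity parameter. The potential below is of the type used for exact CG in [9].

THEOREM 5.3. *With unaligned errors of size $\varepsilon$, Algorithm 5.1 satisfies*

$$E_k\le2\Big(1-\frac1{(1+\varepsilon^2)\sqrt\kappa}\Big)^kE_0 .$$

*Proof.* By construction $Z_{k+1}\subset Z_k+\operatorname{span}\{\mathbf w_k\}$. Hence $\mathbf r_k\perp Z_k$ and $Z_k\subset\mathcal H_k$, so that $\mathbf w_k\perp Z_k$. The first two identities in (2.3) remain valid. Define

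$$\mathbf z_k=\mathbf e_0-\sum_{j<k}\frac{E_j\mathbf w_j}{\|\mathbf w_j\|^2}=\mathbf e_0-\frac{E_0\mathbf s_k-\mathbf v_k}{1+\varepsilon^2}.$$

Then $\mathbf z_k-\mathbf e_k\in Z_k$, and so $(\mathbf z_k,\mathbf w_k)=(\mathbf e_k,\mathbf w_k)=E_k$. Thus $\mathbf z_{k+1}$ is the component of $\mathbf z_k$ orthogonal to $\mathbf w_k$. By induction, $\mathbf z_k\perp Z_k$. It follows that

$$\|\mathbf z_k\|^2\le\|\mathbf e_k\|^2\le\frac{E_k}{\lambda_{\min}},\qquad\|\mathbf z_k\|^2-\|\mathbf z_{k+1}\|^2=\frac{E_k^2}{(1+\varepsilon^2)\rho_k}.$$

Let $\Psi_k=E_k+\lambda_{\min}\|\mathbf z_k\|^2$, so that $E_k\le\Psi_k\le2E_k$. The bound (5.3) holds for this method too. Hence

$$\Psi_k-\Psi_{k+1}\ge\frac1{1+\varepsilon^2}\Big(\frac{\rho_k}{\lambda_{\max}}+\frac{\lambda_{\min}E_k^2}{\rho_k}\Big)\ge\frac{2E_k}{(1+\varepsilon^2)\sqrt\kappa}\ge\frac{\Psi_k}{(1+\varepsilon^2)\sqrt\kappa}.$$

The result follows by induction. ∎

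## 6. Numerical comparison.

Table 1 compares (4.7)–(4.9) with the counts for random perturbations reported in [15, Table 1], where $n=10^4$. The eigenvalues are equispaced in $[1,6]$ (Case 1), in $[1,51]$ (Case 2), and in $[1,11]$ with one more eigenvalue at $10^{-2}$ (Case 3).

Let $q(\varepsilon)$ be the factor (4.7). The predicted count is the observed count at $\varepsilon=0$ multiplied by $\ln q(0)/\ln q(\varepsilon)$. This use of an asymptotic factor is an approximation, and no new experiments were run.

TABLE 1. *Predictions for FCG($\infty$) and the counts observed in [15].*

| | $\varepsilon$ | 0 | 1/10 | 1/7 | 1/4 | 1/3 | 1/2 |
|---|---|---|---|---|---|---|---|
| Case 1 | $\widehat\kappa$ | 6 | 6.51 | 6.96 | 8.62 | 10.5 | 16.5 |
| | predicted | 15 | 15.7 | 16.3 | 18.3 | 20.4 | 25.8 |
| | observed, FCG(1) | 15 | 16 | 17 | 19 | 22 | 28 |
| Case 2 | $\widehat\kappa$ | 51 | 54.2 | 56.9 | 66.9 | 78.2 | 112 |
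| | predicted | 49 | 50.5 | 51.8 | 56.2 | 60.8 | 72.8 |
| | observed, FCG(1) | 49 | 55 | 59 | 69 | 81 | 116 |
| Case 3 | $\widehat\kappa$ | 11 | 11.8 | 12.5 | 15.1 | 18.1 | 27.2 |
| | predicted | 31 | 32.2 | 33.2 | 36.7 | 40.3 | 49.7 |
| | observed, FCG($\infty$) | 31 | 32 | 33 | 37 | 40 | 49 |

Case 3 is the only one for which [15] tabulates the untruncated method. There the prediction is within one iteration for every $\varepsilon$.

In the other cases FCG(1) needs more iterations than predicted for FCG($\infty$), and the gap widens with $\kappa$, as Theorem 5.2 suggests. Little difference between the two methods is reported in [15] for these cases, without untruncated counts. For the random perturbation in Case 2 and the larger values of $\varepsilon$, our formula predicts a clear difference.

## 7. Conclusions.

For unaligned errors of fixed size and profile, the real convergence rate of untruncated FCG is known exactly. The errors act as the change of variable (1.2) on the spectral measure. They multiply the condition number by at most $(\varepsilon+\sqrt{1+\varepsilon^2})^4$, so the tolerance need not shrink as $\kappa$ grows.

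Under the same errors, truncation matters even for regular spectra. Standard CG loses linear convergence. FCG(1) loses the square root of the condition number when the errors carry a fixed share of the upper spectrum. Three aggregated vectors are enough to recover it.

Three questions remain open. We have not analyzed the usual truncations that keep $m\ge2$ recent directions, and we have not found the sharp constant in Theorem 5.2. It also remains to determine how nearly unaligned the errors of actual inner iterations are; the quantities $\tau$ and $\eta$ of Theorem 3.1 give a way to measure this.
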